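# Forest balancing weights with confounders missing not at random in $K$ waves: the minimax exponent is $2^{-K}$

Claude

*Autonomous unpublished manuscript*

## Abstract

Balancing weights built from forests can be computed when covariates are missing, but balancing the recorded values need not remove confounding by the unrecorded ones. We determine how accurately the average treatment effect can be estimated when confounders are missing not at random, their distribution is unrestricted, and the sample may contain no complete record.

The $p$ covariates are collected in $K$ waves. The odds that an entry is missing are an unknown tree ensemble of total weight at most one. They may depend on the true, possibly unrecorded, values in earlier waves and on earlier missingness indicators in the same wave. Assume unconfoundedness, overlap and bounded outcomes, and let the outcome regressions and inverse propensity scores be ensembles of bounded weight. Suppose that $K$ is fixed, each wave has at least $\log^5 n$ covariates, the permitted depth lies between $\log^5 n$ and $n^{o(1)}$, and $\log p=n^{o(1)}$.

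We prove that the minimax error is then $n^{-2^{-K}+o(1)}$, and we construct signed balancing weights that attain it. Each added wave therefore squares the required sample size, up to subpolynomial factors. The exponent halves once more if only the outcome model or only the treatment model is an ensemble. In contrast, if both are ensembles, the indicators are conditionally independent and $p=n^{o(1)}$, the exponent is $1/4$ for every fixed $K\ge2$.

## 1 Introduction

An observational comparison of treatments is only as reliable as its adjustment for confounding. Balancing methods adjust by weighting each treatment group until it resembles the full population (Ben-Michael et al., 2021; Huling and Mak, 2024). With many covariates, one must decide which features to balance. De and Huling (2025) and Shen et al. (2025) use the leaves of a fitted forest.

De and Huling also point out that surrogate splits allow their weights to be computed when covariates are missing. This matters in high dimensions: if 500 entries are each missing independently with probability 5%, fewer than one record in $10^{11}$ is complete. However, such weights balance functions of the *recorded* data, whereas confounding acts through the true covariates. We ask whether the true leaves can be balanced, and how well.

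Existing approaches to missing confounders can be grouped by what they assume. The first group assumes that the recorded data already suffice for adjustment (Rosenbaum and Rubin, 1984). This justifies forests that treat missingness as a feature (Mayer et al., 2020). The second models the covariates, as in multiple imputation or matrix factorization (Kallus et al., 2018). The third restricts the missingness mechanism instead. It provides identification and estimation for data missing not at random (Zhou et al., 2010; Yang et al., 2019; Nabi et al., 2020; Malinsky et al., 2022), but it relies on complete records.

The closest work that needs no complete records concerns erasures that are independent of the data. Rosenbaum and Tsybakov (2010) and Loh and Wainwright (2012) treat sparse linear regression. In *population recovery*, one estimates the probability of a binary string after independent erasures at a known rate. Dvir et al. (2012) gave an unbiased estimator that is bounded for rates up to one half. Moitra and Saks (2013) handled all rates below one, and Polyanskiy et al. (2017) found the optimal exponents. We know of no corresponding rate theory when nonresponse depends, in an unknown way, on values that are themselves missing.

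We develop such a theory for covariates collected in $K$ waves, such as successive clinic visits. Nonresponse in a wave may depend on the true values in earlier waves. Our method has three parts: 1) signed scores that stand in for unobservable leaf memberships, 2) a recursion that uses these scores to learn the missingness mechanism, and 3) weights that minimize the scored imbalance. The recursion loses a square root at every wave. Our main result is that every other estimator must do so as well.

The table gives the exponent $c$ in the error $n^{-c+o(1)}$, under Assumptions 1–3 and the dimension conditions of Corollary 3.4.

| Missingness odds | Outcome and treatment models | $c$ |
|---|---|---|
| Known | Both forests | $1/2$ is attained |
| Unknown | Both forests | $2^{-K}$ is minimax |
| Unknown | One forest, the other unrestricted | $2^{-K-1}$ is minimax |
| Unknown, indicators conditionally independent, $K\ge2$, $p=n^{o(1)}$ | Both forests | $1/4$ is minimax |

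The lower bounds hold under any fixed positive cap on the missing rate, however small. All proofs are in the Supplementary Material.

## 2 Preliminaries

### 2.1 Assumptions and notation

Let $X\in\mathbb R^p$ be the covariates, $A\in\{0,1\}$ the treatment, and $Y=Y(A)$ the outcome, with $|Y(a)|\le1$. The target is the average treatment effect $\tau=E\{Y(1)-Y(0)\}$. Write
$$\mu_a(x)=E(Y\mid X=x,A=a),\qquad \omega_a(x)=1/P(A=a\mid X=x).$$
Let $R_j=1$ if covariate $j$ is recorded and $R_j=0$ otherwise, and put $W=(A,Y,R,X)$. For $n$ independent copies of $W$ we observe $A_i,Y_i,R_i$ and the covariates in $O_i=\{j:R_{ij}=1\}$. The symbol $\|\cdot\|$ denotes the $L_2$ norm of a function and the total variation norm of a signed measure.

A *leaf of order $d$* is a list of at most $d$ restrictions, each requiring one coordinate to lie in an interval. We identify a leaf $B$ with its indicator, and multiply leaves by joining their lists. A *forest* is a formal finite sum $f=\sum_Bc_BB$, and its *weight* is $|f|_1=\sum_B|c_B|$. Weight is submultiplicative.

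Let $\mathcal F_d(M)$ consist of the uniform limits of forests of order $d$ and weight at most $M$. It contains every average of trees with depth at most $d$, at most $M$ leaves, and values in $[-1,1]$. On $[-1,1]$, a coordinate function belongs to $\mathcal F_1(2)$, because $x=\int_0^1\{1(x>t)-1(x<-t)\}\,dt$.

The covariates are divided into known consecutive waves $\mathcal J_1,\dots,\mathcal J_K$. Superscripts refer to waves, as in $X^{<k}$ and $R^{>k}$. Fix $\eta\in(0,1/3]$, $M\ge3$ and $\kappa\in(0,1]$.

1. **Unconfoundedness and overlap.** For $a=0,1$, we have $Y(a)\perp A\mid X$ and $P(A=a\mid X)\ge\eta$.

2. **Forest approximation.** For $a=0,1$, the function $\mu_a$ is within $L_2$ distance $\alpha$ of $\mathcal F_d(M)$, and $\omega_a$ is within distance $\beta$. Here $0\le\alpha\le1$ and $0\le\beta\le1/\eta$.

3. **Nonresponse in waves.** For $j\in\mathcal J_k$,
$$P(R_j=1\mid A,Y,X,R_1,\dots,R_{j-1})=\frac1{1+\gamma_j},\qquad \gamma_j\in\mathcal F_d(\kappa).$$
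The leaves of the odds $\gamma_j$ may restrict the earlier indicators of wave $k$. If $k\ge2$, they may also restrict $A$, $Y$ and $X^{<k}$.

Taking $\alpha=1$ leaves the outcome regressions unrestricted, and taking $\beta=1/\eta$ leaves the propensity score unrestricted apart from overlap. No condition is placed on the law of $X$.

Assumption 3 makes the first wave missing completely at random and caps each conditional missing probability at one half. It includes logistic models in at most $d$ permitted variables with values in $[0,1]$, provided the intercept plus the sum of the absolute slopes is at most $\log\kappa$. It is a block-conditional model in the sense of Zhou et al. (2010).

Given $(A,Y,X)$, the indicator vectors of different waves are independent. Hence the odds in wave $k$ are identified from units whose earlier waves are complete, and $\tau$ is identified by reweighting complete records. Such records can, however, have exponentially small probability.

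We write $\mathcal R_n=\inf_{\hat\tau}\sup E|\hat\tau-\tau|$, where the supremum is over all laws satisfying Assumptions 1–3.

### 2.2 An error decomposition in terms of leaf imbalance

Put $\langle f,g\rangle_a=E\{1(A=a)f(X)g(X)\}$, with norm $\|\cdot\|_a$. For a weighting function $f$, define
$$\operatorname{Imb}_a(f)=\sup_B\big|E[\{1(A=a)f-1\}B]\big|=\sup_B|\langle f-\omega_a,B\rangle_a|,$$
where $B$ ranges over leaves of order $d$ in $X$. This quantity controls the maximum mean discrepancy of De and Huling (2025). The square of that discrepancy is the average, over trees, of the sum of squared leaf imbalances.

Since $EY(a)=\langle\omega_a,\mu_a\rangle_a$, every forest $g$ of order $d$ gives
$$\big|E\{1(A=a)f(X)Y\}-EY(a)\big|\le |g|_1\operatorname{Imb}_a(f)+\|f-\omega_a\|_a\,\|\mu_a-g\|_a. \tag{1}$$
With incomplete records, neither $f(X_i)$ nor its imbalance can be evaluated directly. We next construct substitutes for both.

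## 3 Methods

### 3.1 Signed leaf scores for incomplete records

Set
$$D=(2d+1)^K,\qquad L=D\log\{(4p+4)(n+1)^2\}.$$
For a leaf $B$ in $W$, let $V_i(B)$ be the set of covariates at which unit $i$ violates a restriction of $B$. Only $V_i(B)\cap O_i$ is observed.

For the first wave, choose functions $\psi_i$ with values in $[-1,1]$ that minimize
$$b(\psi)=\max_{V\subseteq\mathcal J_1,\ |V|\le D}\Big|\frac1n\sum_{i=1}^n\psi_i(V\cap O_i)-1(V=\emptyset)\Big|. \tag{2}$$
This linear program uses only the first-wave indicators.

For $j$ in a later wave, a *candidate* $\tilde\gamma_j$ is a forest of order $d$ and weight at most one in the variables permitted by Assumption 3. Define the forest
$$u_{ij}=\begin{cases}1,&R_{ij}=0,\\-\tilde\gamma_j,&R_{ij}=1.\end{cases}$$
The *score* $s_i(B)$ is computed in two steps.

1. For $k=K,\dots,2$, replace every current leaf $B'$ by
$$(B')^-\prod_{j\in V_i(B')\cap\mathcal J_k}u_{ij}, \tag{3}$$
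and expand the result into leaves. Here $(B')^-$ omits the restrictions on the covariates of wave $k$.

2. Replace each remaining leaf $B'$ by $\psi_i(V_i(B')\cap O_i)$ if unit $i$ satisfies its restrictions on $(A,Y,R)$, and by zero otherwise.

Unrecorded violations contribute a factor of one to (3), so the score is observable. Each step preserves the bound of one on the weight, so $|s_i(B)|\le1$. We extend $s_i$ linearly to forests.

For known constant odds, (3) is the estimator of Dvir et al. (2012), and (2) is modelled on the linear programs of population recovery. The new feature is that the factor $-\tilde\gamma_j$ is itself unobservable. It is passed back to the earlier waves and scored there.

Let $\mathcal B_k$ consist of the leaves of order $2d+1$ that restrict only $(A,Y,X^{\le k},R^{>k})$. Their scores use only the candidates for waves $2,\dots,k$.

**Lemma 3.1.** *Under Assumption 3, the following holds with probability at least $1-2/n$. For all candidates, all $k\le K$, all $B\in\mathcal B_k$ and both $H\in\{1,Y\}$,*
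$$\Big|\frac1n\sum_iH_is_i(B)-E(HB)\Big|\le8\sqrt{L/n}+D\sum_{l=2}^k\max_{j\in\mathcal J_l}\|\tilde\gamma_j-\gamma_j\|. \tag{4}$$

We fit the odds in the order $k=2,\dots,K$. For $j\in\mathcal J_k$, take
$$\hat\gamma_j\in\arg\min_{f\text{ a candidate}}\ \frac1n\sum_is_i\big(R_jf^2-2(1-R_j)f\big), \tag{5}$$
where $R_j$ and $1-R_j$ are read as leaves of order one. All leaves in (5) lie in $\mathcal B_{k-1}$, so only previously fitted odds are needed. The loss is the least-squares density ratio loss of Kanamori et al. (2009).

### 3.2 Toy example illustrating the cost of a wave

This example gives intuition only. Suppose a fixed linear combination $g$ of many covariates always equals $\rho$ or $-\rho$, for a small $\rho$. Once any one of these covariates is missing, the two signs can be made to look alike up to an error of order $\rho$.

Now let the odds in the next wave be a constant plus $g$, or the same constant minus $g$. These two mechanisms differ by order $\rho$. Their difference is multiplied by the faint information about the sign, so the observed laws differ only by order $\rho^2$.

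Thus an uncertainty of $\rho^2$ about one wave permits an uncertainty of $\rho$ about the next mechanism. The main work in the lower bound is to show that this can be repeated.

### 3.3 Distributional balancing weights

Use the scores with the fitted odds, and set
$$\lambda=25D^2(L/n)^{2^{-K}}.$$
For a forest $f$ of order $d$ in $X$, define
$$\widehat{\operatorname{Imb}}_a(f)=\sup_B\Big|\frac1n\sum_is_i\big(\{1(A=a)f-1\}B\big)\Big|,$$
with $B$ as in Section 2.2. The weights and the estimator are
$$\hat f_a\in\arg\min_f\big\{\widehat{\operatorname{Imb}}_a(f)+\lambda|f|_1\big\},\qquad w_i=s_i(\hat f_{A_i}),\qquad \hat\tau=\frac1n\sum_i(2A_i-1)w_iY_i, \tag{6}$$
with $\hat\tau$ truncated to $[-2,2]$. The weights may be negative. The penalty accounts for error in the measured imbalance, as in the matrix uncertainty selector of Rosenbaum and Tsybakov (2010).

Leaves with the same observed violations for every unit are interchangeable in (5) and (6). Both problems are therefore finite-dimensional and have minimizers. The procedure does not use $M$, $\eta$, $\alpha$ or $\beta$.

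### 3.4 Asymptotic results

**Theorem 3.2 (Upper bound).** *Under Assumptions 1–3, for all $n,p,d,K$, with probability at least $1-2/n$,*
$$|\hat\tau-\tau|\le10\big\{\alpha+(M+1)\sqrt\lambda\big\}\big\{\beta+(M+1)\sqrt\lambda\big\}. \tag{7}$$
*If the odds are known, replace (5) by sufficiently accurate forest approximations to them. Then (6) satisfies (7) with $\lambda=9\sqrt{L/n}$.*

The next theorem shows that the repeated square roots in $\lambda$ are unavoidable. Put
$$r_n=n^{-2^{-K-1}}.$$

**Theorem 3.3 (Lower bound).** *There is $n_0$, depending only on $\kappa$ and $\eta$, such that the following holds for $n\ge n_0$ and every $K\ge1$. If $d\ge\log^5n$ and each wave has at least $\log^5n$ covariates, then*
$$\mathcal R_n\ge(\log n)^{-42}(\alpha+r_n)(\beta+r_n).$$

The exceptional event in Theorem 3.2 adds at most $8/n$ to the risk. The two theorems therefore give the minimax rate.

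**Corollary 3.4.** *Fix $K$. Suppose that $\log^5n\le d\le n^{o(1)}$, each wave has at least $\log^5n$ covariates, and $\log p=n^{o(1)}$. Then, uniformly in $\alpha$ and $\beta$,*
$$\mathcal R_n=(\alpha+r_n)(\beta+r_n)\,n^{o(1)},$$
*and the weights (6) attain this rate.*

When both models are forests, the rate is $r_n^2=n^{-2^{-K}}$. When one is a forest and the other is unrestricted, it is $r_n$. The same weights are optimal in all these cases. If $d$ and $\log p$ are at most powers of $\log n$, the bounds match up to logarithms.

Theorem 3.3 also allows $K$ to grow. Once $K\ge\log_2\log n$, it bounds the risk below by a negative power of $\log n$. No polynomial rate is then possible, although $\tau$ is identified.

Our last result locates the source of the repeated loss when the dimension is subpolynomial. Let $\mathcal R_n^{\rm ind}$ be the minimax risk when no $\gamma_j$ involves any indicator. Equivalently, the $R_j$ are independent given $(A,Y,X)$.

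**Theorem 3.5 (Conditionally independent nonresponse).** *Under the conditions of Corollary 3.4, suppose also that $K\ge2$, $p=n^{o(1)}$ and $\alpha=\beta=0$. Then*
$$\mathcal R_n^{\rm ind}=n^{-1/4+o(1)}.$$

In this submodel, nonignorable nonresponse costs a single square root, whatever the fixed number of waves. The further losses in Corollary 3.4 come from dependence among the indicators within a wave.

## 4 Discussion

The true leaves of a forest can be balanced without complete records or a covariate model, even under nonignorable nonresponse. With forest outcome and treatment models, and under the conditions of Corollary 3.4, accuracy $\epsilon$ requires $\epsilon^{-2^K+o(1)}$ observations. Identification arguments do not reveal this cost, because they may condition on records that never occur in a sample. A formally similar halving of exponents appears in error bounds for degenerate linear matrix inequalities (Sturm, 2000).

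The results have several limits. They are worst-case statements, and the least favorable laws use exact linear relations among covariates. The wave order must be known. The upper bounds require the odds to have weight at most one, and we have not determined the exponent for larger weights. The estimator searches over all leaves, and (5) need not be convex, so we make no claim of computational efficiency. The constants and the dependence on $d$ have not been optimized, and we report no numerical study.

## Supplementary Material

### S1 Proof of Lemma 3.1

**The first wave.** Given the earlier indicators, a first-wave entry is recorded with probability $1/(1+\gamma_j)\ge1/2$. For the proof only, keep each recorded entry with probability $(1+\gamma_j)/2$, using fresh randomness. Each entry is then kept with conditional probability $1/2$. The kept sets $\tilde O_i\subseteq O_i$ are thus independent uniform subsets of $\mathcal J_1$.

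The functions $V\mapsto(-1)^{|V\cap\tilde O_i|}$ are feasible in (2) and have mean $1(V=\emptyset)$. There are at most $e^L$ sets $V$ in (2). By Hoeffding's inequality, the minimizer satisfies
$$b(\psi)\le2\sqrt{L/n} \tag{8}$$
except with probability $2e^{-L}\le1/n$. From now on, condition on all first-wave indicators. They are independent of the remaining data.

**Uniform deviation.** Each candidate is the mean of a random signed leaf $\pm B_j$. Every term of a score contains each candidate at most once. The score is therefore an average of scores in which the candidates are replaced by independently drawn signed leaves. It suffices to bound the deviation for such single-leaf candidates.

For these, the score is determined by a tree of restrictions. Its first generation lists the restrictions of $B$. A restriction on a covariate $j$ outside the first wave carries the sign of $\tilde\gamma_j$, and its children are the restrictions of $B_j$. After padding with vacuous restrictions, the tree has a fixed shape with
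$$(2d+1)(1+d+\dots+d^{K-1})\le D$$
nodes. On a given sample, a node has at most $2p+2$ possible coordinates, two signs and $(n+1)^2$ traces of an interval. Hence there are at most $e^L$ distinct score vectors.

The summands $H_is_i(B)$ are independent and bounded by one. Symmetrization and the maximal inequality for finite classes bound the expected supremum deviation of their average from its mean by
$$2\{2\log(4e^L)/n\}^{1/2}\le4\sqrt{L/n}.$$
By the bounded differences inequality, that supremum is at most $6\sqrt{L/n}$ except with probability $e^{-2L}\le1/n$.

**The mean.** Fix the candidates and $B\in\mathcal B_k$, and drop the unit index. Let $F_l$ be the value at the true $W$ of the forest obtained after applying (3) to all waves above $l$. Then $F_k=B(W)$.

The last forest has weight at most one and order at most $D$, and it does not involve first-wave indicators. By (2), the conditional mean of $n^{-1}\sum_iH_is_i(B)$ is within $b(\psi)$ of $E(HF_1)$.

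To compare $F_{l-1}$ with $F_l$, fix the random signed leaves drawn for waves above $l$. The current forest is then one signed leaf $\pm B'$, determined by $(X,R^{>l})$. It restricts no indicator of waves up to $l$. Its restricted covariates in wave $l$ belong to a nonrandom set $T$ with $|T|\le D$.

Condition on $(A,Y,X,R^{>l})$. If $B'$ has no violation in wave $l$, step (3) does not change its value. Otherwise its value is zero; let $j$ be its last violation in that wave. The earlier factors in (3) are bounded by one and are determined by the earlier indicators of wave $l$. Given those indicators, the last factor has mean
$$\Delta_j=1-\frac{1+\tilde\gamma_j}{1+\gamma_j}=\frac{\gamma_j-\tilde\gamma_j}{1+\gamma_j}. \tag{9}$$
The change in expectation is therefore at most $\sum_{j\in T}E|\Delta_j|$. Averaging over the drawn leaves gives
$$|E\{H(F_{l-1}-F_l)\}|\le D\max_{j\in\mathcal J_l}\|\tilde\gamma_j-\gamma_j\|.$$
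Summing over $l$, and adding (8) and the deviation bound, proves (4). ∎

### S2 Proof of Theorem 3.2

Work on the event of Lemma 3.1.

**The fitted odds.** Let $\epsilon_k$ be the minimum of 2 and the right side of (4) at the fitted odds. It bounds the left side of (4).

For $j\in\mathcal J_k$, Assumption 3 gives
$$E\{R_jf^2-2(1-R_j)f\}=E\{R_j(f-\gamma_j)^2\}-E(R_j\gamma_j^2).$$
The objective in (5) is within $3\epsilon_{k-1}$ of this quantity for every candidate. Also, $\gamma_j$ is a uniform limit of candidates. Hence $E\{R_j(\hat\gamma_j-\gamma_j)^2\}\le6\epsilon_{k-1}$. Since $R_j$ has conditional mean at least $1/2$, we get $\|\hat\gamma_j-\gamma_j\|^2\le12\epsilon_{k-1}$. It follows that
$$\epsilon_k\le\epsilon_{k-1}+D\sqrt{12\epsilon_{k-1}}\le5D\sqrt{\epsilon_{k-1}}.$$
By induction, $\epsilon_k\le25D^2(L/n)^{2^{-k}}$. In particular,
$$\Big|\frac1n\sum_iH_is_i(B)-E(HB)\Big|\le\lambda\qquad(B\in\mathcal B_K,\ H\in\{1,Y\}). \tag{10}$$
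With known odds, (4) gives (10) directly for $\lambda=9\sqrt{L/n}$. The rest of the proof uses only (10) and Assumptions 1 and 2.

**The weights.** Fix $a$, suppress it on $\operatorname{Imb}$ and $\hat f$, and write $N(f)=1+|f|_1$. By (10),
$$|\widehat{\operatorname{Imb}}(f)-\operatorname{Imb}(f)|\le\lambda N(f). \tag{11}$$
Let $\Phi(f)=\|f-\omega_a\|_a^2+\lambda N(f)^2$. Take any $e>\beta+(M+1)\sqrt\lambda$, so that $\inf\Phi<e^2$.

Choose $f^*$ with $\Phi(f^*)\le\inf\Phi+t^2$. Comparing it with $f^*\pm tB$ shows that $\operatorname{Imb}(f^*)\le\lambda N(f^*)+(1+\lambda/2)t$. For small enough $t>0$, therefore,
$$\|f^*-\omega_a\|_a\le e,\qquad \lambda N(f^*)\le\sqrt\lambda\,e,\qquad \operatorname{Imb}(f^*)\le\sqrt\lambda\,e.$$
By (6) and (11),
$$\widehat{\operatorname{Imb}}(\hat f)+\lambda N(\hat f)\le\operatorname{Imb}(f^*)+2\lambda N(f^*)\le3\sqrt\lambda\,e.$$
Both $\operatorname{Imb}(\hat f)$ and $\lambda N(\hat f)$ are thus at most $3\sqrt\lambda\,e$. Moreover,
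$$\|\hat f-f^*\|_a^2\le\{\operatorname{Imb}(\hat f)+\operatorname{Imb}(f^*)\}\,(|\hat f|_1+|f^*|_1)\le16e^2,$$
so $\|\hat f-\omega_a\|_a\le5e$.

A restriction on $A$ passes unchanged through the scoring steps. By (10), the average $n^{-1}\sum_i1(A_i=a)w_iY_i$ is therefore within $\lambda|\hat f|_1$ of $E\{1(A=a)\hat f(X)Y\}$. Together with (1), its error for $EY(a)$ is at most
$$3\sqrt\lambda\,e+3M\sqrt\lambda\,e+5e\alpha\le5e\{\alpha+(M+1)\sqrt\lambda\}.$$
Sum over $a$ and let $e$ decrease to $\beta+(M+1)\sqrt\lambda$. ∎

### S3 Proof of Theorem 3.3

We start from two one-wave laws with different treatment effects. We then add waves at the front. Each addition essentially squares the discrepancy between the observed laws, while only halving the difference in effects.

Put $m=\lceil\log^2n\rceil$ and $\bar\gamma=\kappa/2$. Two reductions cost only constant factors:

- We may assume $\beta\le1$.
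- We may assume $K\le\log_2\log n$. Otherwise use only the first $\lfloor\log_2\log n\rfloor$ waves, for which $r_n\ge\exp(-1)$.

Take $n$ so large that $m\ge480$ and $3^K/m\le\min(1/8,\kappa/4)$. Unused covariates equal zero and have constant odds $\bar\gamma$.

#### S3.1 A nearly invisible linear statistic

For $z\in[-1,1]^m$, let $g(z)=(2m^2)^{-1}\sum_iz_i$. Then $g\in\mathcal F_1(1/m)$.

**Lemma S1.** *For $|v|\le1/(8m^2)$ there are a probability law $S_v$ and a signed measure $\Gamma_v$ on $[-1,1]^m$ with the following properties.*

*(a) Under $S_v$, we have $g=v$ almost surely.*

*(b) The measures $\Gamma_v$ and $S_v-S_0$ have the same marginal on every proper subset of coordinates. In particular, $\Gamma_v$ has total mass zero. Also $\|\Gamma_v\|\le80m^5|v|$.*

*(c) On every proper subset, the marginal densities $f_\pm$ of $S_{\pm v}$ satisfy $\int(\sqrt{f_+}-\sqrt{f_-})^2\le256m^5v^2$.*

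*Proof.* Let $\phi(t)=\frac{15}{16}(1-t^2)^2$ on $[-1,1]$, and zero elsewhere. Both $\phi$ and $\sqrt\phi$ are 2-Lipschitz. The $m$-fold convolution $\phi_m$ is symmetric, unimodal, 2-Lipschitz and bounded by one.

Put $u=2m^2v$, so that $|u|\le1/4$. From $1\le2|u|+2m\phi_m(u)$ we get $\phi_m(u)\ge1/(4m)$.

Let $S_v$ be the law of $m$ independent draws from $\phi$, conditioned to have sum $u$. This gives (a). After coordinate $i$ is deleted, its density with respect to $\phi^{\otimes(m-1)}$ is
$$\phi\Big(u-\sum_{i'\ne i}z_{i'}\Big)\Big/\phi_m(u).$$
The square roots of the densities for $u$ and $-u$ differ by at most $4|u|\sqrt{4m}$. This gives (c), since marginalization cannot increase Hellinger distance. The densities for $u$ and $0$ differ by at most $2|u|(4m+16m^2)\le40m^2|u|$.

Let $E_i$ replace coordinate $i$ by a fresh draw from $\phi$. These operators commute and are idempotent. On densities in $L_2(\phi^{\otimes m})$ they are orthogonal projections, as in the Hoeffding decomposition. Define
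$$\Gamma_v=\sum_{i=1}^m\prod_{i'<i}(1-E_{i'})\,E_i(S_v-S_0).$$
Each summand has a density with $L_2$ norm at most $40m^2|u|$, which gives the norm bound. By telescoping,
$$S_v-S_0-\Gamma_v=\prod_i(1-E_i)(S_v-S_0).$$
Every $E_i$ annihilates this measure, so its proper marginals vanish. ∎

#### S3.2 Configurations

All our laws have $Y(0)=0$ and $Y(1)\in\{-1,1\}$. A *mechanism* $\mathsf M$ specifies $\mu_1=\mu$, $\omega_1=2+h$, and the odds. The odds involve only variables permitted by Assumption 3, do not involve $(A,Y)$, and equal $\bar\gamma$ in the first wave.

A mechanism has *size* at most $\sigma$ if:

- each $\gamma_j-\bar\gamma$ is a uniform limit of forests of weight at most $\sigma$;
- the same holds for $\mu$ and $h$, after subtracting remainders bounded by $\alpha/8$ and $\beta/8$, respectively.

All sizes below are at most $3^K/m$. We check the orders of the leaves at the end.

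A *labelled* mechanism may also use a label $\ell$, taking finitely many positive integer values, as though it were a first-wave covariate. The label is never recorded. For a signed measure $P$ on the covariates and any label, let $P\mathsf M$ be the joint measure obtained by drawing $(A,Y,R)$ from $\mathsf M$.

Some covariates will be grouped into *blocks* of $m$. Let $G$ be the event that every block has a missing entry. Write $\simeq$ when two signed measures induce the same measure on observed records in $G$.

A *configuration* consists of two covariate laws $P_\pm$, two mechanisms $\mathsf M_\pm$, a labelled mechanism $\mathsf M$ and a signed measure $\Theta$, such that
$$P_+\mathsf M_+-P_-\mathsf M_-\simeq\Theta\mathsf M,\qquad\int d\Theta=\int\mu\,d\Theta=0. \tag{12}$$
Here $\mu$ belongs to $\mathsf M$. The *gap* is the difference between the two treatment effects, and the *discrepancy* is $\|\Theta\|$. The size is the largest size of the three mechanisms.

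**Lemma S2.** *For $0<\rho\le1/(8m^2)$ there is a one-wave configuration with at most $m$ covariates, size at most $1/m$, discrepancy at most $m^7\rho^2$, and gap*
$$\max\{\rho^2/(4m^2),\ \beta\rho/8,\ \alpha\rho/8,\ \alpha\beta/64\}.$$

*Proof.* Write the covariate measure as $(1+h/2)\Lambda$. Then $(A,Y)=(1,\pm1)$ has measure $(1\pm\mu)\Lambda/4$, and $(A,Y)=(0,0)$ has measure $(1+h)\Lambda/2$. These are linear in $(\Lambda,\mu\Lambda,h\Lambda)$. If $\Lambda$ is a probability law under which $\mu$ and $h$ have mean zero, we obtain a probability law with
$$\tau=\tfrac12\int\mu h\,d\Lambda. \tag{13}$$

Choose whichever of the following pairs has the largest gap. The first uses one covariate, and the others use one block.

| $\Lambda$ | $\mu_\pm$ | $h_\pm$ | Gap |
|---|---|---|---|
| $(1-\rho^2)\delta_0+\rho^2(\delta_1+\delta_{-1})/2$ | $x/(2m)$ | $\pm x/(2m)$ | $\rho^2/(4m^2)$ |
| $(S_\rho+S_{-\rho})/2$ | $\pm g$ | $\beta\operatorname{sign}(g)/8$ | $\beta\rho/8$ |
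| $(S_\rho+S_{-\rho})/2$ | $\alpha\operatorname{sign}(g)/8$ | $\pm g$ | $\alpha\rho/8$ |
| uniform on $\{-1,1\}^m$ | $\alpha\prod_ix_i/8$ | $\pm\beta\prod_ix_i/8$ | $\alpha\beta/64$ |

In each case, $(\mu_+-\mu_-)\Lambda$ and $(h_+-h_-)\Lambda$ can be replaced by measures $C_1$ and $C_2$ without changing the observed measure on $G$. These have total mass zero and satisfy $\|C_1\|+\|C_2\|\le160m^5\rho^2$. Indeed:

- The first row needs no replacement.
- In the middle rows, replace $\rho(S_\rho-S_{-\rho})$ by $\rho(\Gamma_\rho-\Gamma_{-\rho})$.
- In the last row, all proper marginals vanish, so take $C_1=C_2=0$.

Give the labels $1,2,3$ the constant values $(\mu,h)=(1/m,0)$, $(0,1/m)$ and $(0,0)$. Put
$$\Theta=(1+h/2)\,m\,\{C_1\otimes(\delta_1-\delta_3)+C_2\otimes(\delta_2-\delta_3)\}.$$
Linearity gives the equivalence in (12). Both integrals vanish because $C_1$ and $C_2$ have mass zero. Finally, $\|\Theta\|\le480m^6\rho^2\le m^7\rho^2$. ∎

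#### S3.3 Storing the label in a block

Take a configuration with size at most $\sigma$ and discrepancy $\varepsilon$. Write $\Theta=\xi Q$, where $Q$ is a probability law and $|\xi|=\varepsilon$.

Add a block $U$ to the first wave, with constant odds $\bar\gamma$. Define $\mathsf M^U_\pm$ to follow $\mathsf M_\pm$ when $U=0$, and to follow $\mathsf M$ with label $\max_iU_i$ otherwise.

These mechanisms have size at most $3\sigma$. To see this, note that $1(U=0)$ is a leaf. A label restriction $\ell\in[a,b]$, with integers $1\le a\le b$, becomes
$$1(\text{all }U_i\le b)-1(\text{all }U_i\le a-1),$$
which has weight two and vanishes at $U=0$. Leaves that do not restrict the label are treated as allowing its whole range. The remainders act on disjoint events and keep their bounds.

Define $Q^U$ by drawing $(X,\ell)$ from $Q$ and, independently, a uniform position $I\in\{1,\dots,m\}$. Set $U_I=\ell$ and all other entries of $U$ to zero. The law $\mathbb Q=Q^U\mathsf M^U_\pm$ does not depend on the sign. Put
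$$\mathbb P_\pm=\tfrac12(P_\pm\otimes\delta_0)\mathsf M^U_\pm+\tfrac12\mathbb Q.$$
The treatment effects of these laws differ by half the original gap.

Let $N$ be the first missing position in $U$, with $N=\infty$ if there is none. Given any incomplete pattern in $U$, the event $N=I$ has probability $1/m$ under $\mathbb Q$, independently of $\ell$ and of all the old variables. On that event, every recorded entry of $U$ is zero. Hence (12) gives
$$\mathbb P_+-\mathbb P_-\simeq\tfrac12\,m\,\xi\,1(N=I)\,\mathbb Q. \tag{14}$$

#### S3.4 Adding a wave squares the discrepancy

**Lemma S3.** *Suppose a $k$-wave configuration, with $k<K$, has size at most $3^{k-1}/m$ and discrepancy $\varepsilon\le m^{-11}$. Then there is a $(k+1)$-wave configuration with size at most $3^k/m$, half the gap, and discrepancy at most $m^{11}\varepsilon^2$. It adds one block to the old first wave and has $m$ blocks in its new first wave.*

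*Proof.* Use the objects of Section S3.3.

*Step 1: remove the observed difference.* Let $\nu$ be the law of the indicators of $U$ under constant odds $\bar\gamma$, and put $p_i=\nu(N=i)$. For $|s|\le1/2$, define
$$\nu_{i,s}=\frac{1+s\,1(N=i)}{1+sp_i}\,\nu.$$
Under $\nu_{i,s}$, the odds at position $j$ equal $\bar\gamma$ if an earlier position is missing. If all earlier positions are recorded, they equal
$$\frac{\bar\gamma}{1+s\,\nu(N=i\mid N>j)}\ \ (j<i),\qquad\bar\gamma(1+s)\ \ (j=i),\qquad\bar\gamma\ \ (j>i).$$
They therefore have the form
$$\bar\gamma+v_j(i,s)\,1(\text{positions }1,\dots,j-1\text{ are recorded}),\qquad|v_j(i,s)|\le2|s|. \tag{15}$$

Set
$$\tilde{\mathbb P}_-=\mathbb P_-+\tfrac12m\xi\,1(N=I)\,\mathbb Q.$$
This measure is nonnegative because $m\varepsilon\le1/2$. Under $\mathbb Q$, the pair $(N,I)$ is independent of $(X,\ell)$. The two vanishing integrals in (12) thus show that $\tilde{\mathbb P}_-$ has mass one and the same treatment effect as $\mathbb P_-$. By (14),
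$$\mathbb P_+\simeq\tilde{\mathbb P}_-. \tag{16}$$

Conditionally on the covariates, only one thing has changed: when $U\ne0$, the indicators of $U$ now have law $\nu_{I,m\xi}$. This violates Assumption 3, because $I$ and $\xi$ depend on the current and later waves.

*Step 2: move the dependence into an earlier wave.* Put $v_j=v_j(I,m\xi)$ when $U\ne0$, and $v_j=0$ when $U=0$. Then $|v_j|\le2m\varepsilon\le1/(8m^2)$.

To both $\mathbb P_+$ and $\tilde{\mathbb P}_-$, attach a new first wave of blocks $Z_1,\dots,Z_m$. Given all the old variables, draw it from $S_{\mathbf v}=\bigotimes_jS_{v_j}$, and give it constant odds $\bar\gamma$. Call the resulting laws $\mathbb P'_+$ and $\mathbb P'_-$.

The mechanism of $\mathbb P'_+$ ignores $Z$. Since $g(Z_j)=v_j$, the odds for $U_j$ under $\mathbb P'_-$ can be written as
$$\bar\gamma+g(Z_j)\,1(U_1,\dots,U_{j-1}\text{ are recorded}).$$
This dependence is permitted by Assumption 3, and the added term has weight at most $1/m$. Both mechanisms have size at most $3^k/m$. The treatment effects are unchanged.

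*Step 3: bound the new discrepancy.* Telescope the product $S_{\mathbf v}-S_{\mathbf 0}$ and apply Lemma S1(b) to the one differing factor in each term. This gives a measure $\Gamma_{\mathbf v}$ of mass zero, with the same observed marginals as $S_{\mathbf v}-S_{\mathbf 0}$ whenever each block is incomplete. Its norm satisfies
$$\|\Gamma_{\mathbf v}\|\le m\cdot80m^5\cdot2m\varepsilon=160m^7\varepsilon.$$

In $\mathbb P'_+-\mathbb P'_-$, write $S_{\mathbf v}=S_{\mathbf 0}+(S_{\mathbf v}-S_{\mathbf 0})$. The part containing $S_{\mathbf 0}$ is equivalent to zero by (16). The other part vanishes on $U=0$. Suppressing the independent indicators of $Z$, we obtain
$$\mathbb P'_+-\mathbb P'_-\simeq-\tfrac12m\xi\,1(N=I)\,\mathbb Q\otimes\Gamma_{\mathbf v}. \tag{17}$$

It remains to put (17) in the form (12). Let $s=1/(2m^2)$ and introduce a new label $\ell'\in\{1,\dots,m+1\}$. Let $\mathsf M'$ agree with the mechanism of $\mathbb P'_+$, except that the indicators of $U$ have law $\nu_{\ell',s}$, where $\nu_{m+1,s}=\nu$. By (15), the change in each of their odds has weight at most $2ms=1/m$.

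We have the identity
$$1(N=i)\,\nu=s^{-1}\{(1+sp_i)\nu_{i,s}-\nu\}.$$
So, once the label is discarded, the right side of (17) equals $\Theta'\mathsf M'$ for
$$\Theta'=-\tfrac12m\xi\,Q^U\otimes\Gamma_{\mathbf v}\otimes s^{-1}\{(1+sp_I)\delta_I-\delta_{m+1}\}.$$
The outcome regression does not depend on $Z$, and $\Gamma_{\mathbf v}$ has mass zero. Both integrals in (12) therefore vanish. Finally,
$$\|\Theta'\|\le\tfrac12m\varepsilon\cdot160m^7\varepsilon\cdot6m^2=480m^{10}\varepsilon^2\le m^{11}\varepsilon^2.\qquad∎$$

#### S3.5 Completion of the proof

Apply Lemma S2 with $\rho=m^{-9}r_n$. Its discrepancy satisfies $m^{11}\varepsilon_1\le r_n^2$. Lemma S3 gives $m^{11}\varepsilon_{k+1}\le(m^{11}\varepsilon_k)^2$. After $K-1$ applications,
$$m^{11}\varepsilon_K\le r_n^{2^K}=n^{-1/2}.$$
Apply Section S3.3 once more to obtain two laws $\mathbb P_\pm$. Their treatment effects differ by at least
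$$c\,2^{-K}m^{-20}(\alpha+r_n)(\beta+r_n)\ge c'(\log n)^{-41}(\alpha+r_n)(\beta+r_n), \tag{18}$$
for absolute constants $c,c'>0$.

**Both laws are in the model.** Each wave uses at most $m^2+m$ covariates. After repeated restrictions on a coordinate are merged, every leaf has order at most $K(m^2+m)+m$. For large $n$, both numbers are at most $\log^5n$.

The size is at most $\min(1/8,\kappa/4)$. Hence the odds belong to $\mathcal F_d(\kappa)$ and are at least $\kappa/4$. Also $|h|\le1/4$, which gives overlap.

The approximation conditions on $\mu_1$ and $\omega_1=2+h$ hold by the definition of size. If $f$ is the forest part of $h$, then $\omega_0=1+1/(1+h)$ is uniformly within $\beta$ of $1+\sum_{t\ge0}(-f)^t$. This function uses the same covariates as $f$ and belongs to $\mathcal F_d(3)$.

**The laws cannot be distinguished.** Let $p_\pm$ be the densities of one observed record. Since $\mathbb Q/2\le\mathbb P_+$, equation (14) gives $|p_+-p_-|\le m\varepsilon_Kp_+$ on $G$. There are at most $K(m+1)$ blocks, and each is complete with probability at most $(1+\kappa/4)^{-m}$. Hence
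$$\int(\sqrt{p_+}-\sqrt{p_-})^2\le m^2\varepsilon_K^2+2K(m+1)(1+\kappa/4)^{-m}=o(1/n),$$
uniformly in $K$, $\alpha$ and $\beta$.

The total variation distance between the laws of the two samples therefore tends to zero. By Le Cam's two-point inequality, the minimax risk is at least a quarter of (18) for large $n$. One more factor of $\log n$ absorbs the constants. ∎

### S4 Proof of Theorem 3.5

**Upper bound.** Write $\lesssim$ for inequality up to a deterministic factor $C_K(pd\log n)^{C_K}=n^{o(1)}$. Restrict the candidates to forests that involve no indicators.

When fitting wave $k+1$ in (5), use corrected scores. For $l=k,\dots,2$, and with $V=V_i(B')\cap\mathcal J_l$, replace (3) by
$$(B')^-\Big\{\prod_{j\in V}u_{ij}-\sum_{j'\in\mathcal J_l}\ \prod_{j\in V\cup\{j'\}}u_{ij}\Big\}. \tag{19}$$
For these scores, take the maximum in (2) over all $V\subseteq\mathcal J_1$.

Expression (19) is observable and multiplies the weight by at most $p+1$. Each term still contains each candidate at most once. For single-leaf candidates, the score is determined by at most $(2d+1)(p+1)$ signed restrictions. The first-wave and deviation arguments of Section S1 therefore apply. With probability at least $1-2K/n$, uniformly over $k$, the candidates and $B\in\mathcal B_k$, the average corrected score is within $\lesssim n^{-1/2}$ of $EF_1$. Here $F_1$ is now defined using (19).

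Let $\Delta_j$ be as in (9), and put $\bar\Delta=\max_{j\in\mathcal J_2\cup\dots\cup\mathcal J_k}|\Delta_j|\le1$, with $\bar\Delta=0$ if $k=1$. Given $(A,Y,X)$, the values of the $u_{ij}$ are independent with means $\Delta_j$. The conditional mean of the braces in (19) is as follows.

- If $V=\emptyset$, it equals $1-\sum_{j\in\mathcal J_l}\Delta_j$.
- If $V=\{j\}$, the two linear terms cancel, leaving $-\Delta_j\sum_{j'\in\mathcal J_l\setminus\{j\}}\Delta_{j'}$.
- If $|V|\ge2$, every term has at least two factors.

In the last two cases the mean is at most $(p+1)\bar\Delta^2$ in absolute value. Applying this wave by wave gives
$$|EF_1-E(\varrho B)|\lesssim E\bar\Delta^2,\qquad\varrho=\prod_{l=2}^k\Big(1-\sum_{j\in\mathcal J_l}\Delta_j\Big).$$
Thus the first-order error is a reweighting by $\varrho$, which is the same for every leaf.

The factor $\varrho$ depends only on $(A,Y,X)$. For $j\in\mathcal J_{k+1}$, the reweighted loss is therefore $E\{\varrho R_j(f-\gamma_j)^2\}$ plus a constant. Minimization gives
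$$E\{\varrho R_j(\hat\gamma_j-\gamma_j)^2\}\lesssim n^{-1/2}+E\bar\Delta^2.$$
Now $\varrho\ge1/2-(\varrho-1)^2/2$, while $|\varrho-1|\lesssim\bar\Delta$ and $|\hat\gamma_j-\gamma_j|\le2$. It follows that
$$\|\hat\gamma_j-\gamma_j\|^2\lesssim n^{-1/2}+E\bar\Delta^2.$$
The term $E\bar\Delta^2$ is at most the sum of the squared errors of the previously fitted odds. By induction, $\|\hat\gamma_j-\gamma_j\|^2\lesssim n^{-1/2}$ in every wave.

Finally, insert these odds into the uncorrected scores. Lemma 3.1 gives (10) for a deterministic $\lambda=n^{-1/4+o(1)}$. The second part of Section S2 then gives risk $n^{-1/4+o(1)}$.

**Lower bound.** Keep the notation of Section S3 and put $\rho=m^{-2}n^{-1/4}$. Use one block $Z$ in the first wave. In the second wave use one covariate $x$, whose four values encode $(t_1,t_2)\in\{-1,1\}^2$.

Under $\Lambda_0$, let $x$ be uniform and $Z\sim S_{t_1t_2\rho}$. In the parametrization of Lemma S2, take
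$$\mu=t_1/32,\qquad h=t_2/32,\qquad\Lambda_\pm=\frac{1+\bar\gamma\pm g(Z)}{1+\bar\gamma}\,\Lambda_0.$$
Give $x$ the odds $\bar\gamma\pm g(Z)$, and give every other covariate the odds $\bar\gamma$. The indicators are conditionally independent, and Assumptions 1–3 hold as in Section S3.5. By (13), the treatment effects differ by $\rho/\{1024(1+\bar\gamma)\}$.

When $x$ is recorded, the two joint measures coincide. When $x$ is missing, $\mu$ and $h$ average to zero for each value of $t_1t_2$. The joint measure is then a fixed law of $(A,Y)$ times
$$\frac{(\bar\gamma\pm\rho)S_\rho+(\bar\gamma\mp\rho)S_{-\rho}}{2(1+\bar\gamma)}.$$
For nonnegative $a$ and $b$, we have $(\sqrt a-\sqrt b)^2\le(a-b)^2/(a+b)\le2(\sqrt a-\sqrt b)^2$. Lemma S1(c) therefore bounds the squared Hellinger distance between the observed records by
$$\frac{2\rho^2}{\bar\gamma}\cdot256m^5\rho^2+2(1+\bar\gamma)^{-m}=o(1/n).$$
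Le Cam's inequality gives $\mathcal R_n^{\rm ind}\ge c\rho=n^{-1/4+o(1)}$. ∎
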